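# Constant-factor algorithms and extended formulations for the multi-item uncapacitated lot-sizing problem with one-way substitution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing; Product substitution; Approximation algorithm; Extended formulation; Convex hull

## Abstract

We study production planning for any number of items ordered by quality, where an item can be converted into lower grades, one grade at a time and at linear cost. Production is uncapacitated and incurs setup costs. All costs are nonnegative and may depend on the item and the period. We show that the problem is NP-hard even without holding and conversion costs. We give a 3-approximation algorithm whose running time is polynomial in both the number of items and the number of periods. The factor is 2 if postponing a conversion is never more expensive, or never cheaper. Only the setup costs are inflated. We also give a linear programming relaxation of polynomial size with the same guarantee: multiplying its setup variables by 3, respectively 2, and truncating at one gives a point of the convex hull of feasible plans. The polynomials have large degree, so the results are of theoretical interest.

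## 1. Introduction

This paper deals with uncapacitated lot-sizing for $m$ items over $n$ periods when a better item can replace a worse one. A unit of item $i$ can be converted into a unit of item $i+1$, and it can then be used, stocked or converted again. All demands must be met on time at minimum production, setup, holding and conversion cost. We call this problem *mULS*.

For one item, the $(l,S)$-inequalities describe the convex hull [3] and the facility location formulation is tight [13]. For several items, Balakrishnan and Geunes [2] give a shortest path algorithm on a graph with $O(n^{m+1})$ arcs, and Geunes [10] proposes a dual ascent heuristic. Hsu, Li and Xiao [12] prove strong NP-hardness when each pair of items has its own substitution cost. They give a heuristic, as well as algorithms that are polynomial for fixed $m$.

Yaman [21] began the polyhedral study of the problem with two items. She generalizes the $(l,S)$-inequalities, shows that they suffice for two periods but not for three, and observes that they give strong bounds on random instances. She lists nonzero substitution costs and larger numbers of items as directions for research.

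We know of no constant performance guarantee stated for *mULS* with unrestricted $m$. Treating it as a general facility location problem gives a logarithmic factor [11]. Metric techniques, including the approximation scheme for undirected planar graphs [6], do not apply, since goods move in one direction only. The closest results concern weighted geometric covering. There, quasi-uniform sampling gives large, usually unspecified, constant factors [4,20], and a factor $1+\varepsilon$ can be reached in quasi-polynomial time [18]. These methods can presumably be adapted to *mULS*, but they are not known to give a small constant in polynomial time.

We obtain the factor 3 for arbitrary nonnegative time-varying costs. We obtain the factor 2 under a monotonicity condition that covers the polyhedral setting of [21]. Both factors hold for an algorithm and for a linear relaxation of polynomial size. The relaxation does not depend on the production and setup costs, so it is valid wherever *mULS* appears as a substructure. Some structure such as stepwise conversion is necessary. With arbitrary costs for pairs of items, the one-period problem already contains set cover, which has no constant-factor approximation unless P = NP [7].

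The dynamic programs of [2,12] are exponential in $m$ because they remember a setup for every item. We prove that if each setup may be paid for two or three times, then every optimal plan decomposes recursively so that only a constant number of setups must be remembered.

The proof borrows several ideas from computational geometry. Dynamic programming over polygons of small complexity is used in [1], and separation along Voronoi paths in [16]. Balanced vertical cuts go back to Chazelle [5]. Most importantly, Mitchell [17] and Gálvez et al. [8] protect objects by *fences* attached to the boundary, in their work on independent sets of rectangles. There, cut objects are discarded and charged to others by counting. Here nothing is discarded. Each object is cut once and then becomes a fence itself, which allows arbitrary weights. A further argument handles objects that branch.

Section 2 gives the model and states the results. Section 3 proves the decomposition theorem. Section 4 derives the algorithm, the extended formulation and two extensions. Section 5 concludes.

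## 2. The model and the main results

Let $V=\{1,\dots,m\}\times\{1,\dots,n\}$ and $N=mn$. For $(i,t)\in V$, let $d^i_t$ be the demand, $q^i_t$ the setup cost, and $p^i_t$, $h^i_t$, $c^i_t$ the unit costs of production, holding and conversion into item $i+1$. All data are nonnegative rationals, and the total demand $D$ is positive. Let $x^i_t$, $s^i_t$ and $a^i_t$ be the amounts produced, stocked and converted, and let $y^i_t$ indicate a setup. The model is

$$\min\ \sum_{(i,t)\in V}\left(p^i_tx^i_t+q^i_ty^i_t+h^i_ts^i_t+c^i_ta^i_t\right)\tag{1}$$

$$\text{s.t. }\ x^i_t+s^i_{t-1}+a^{i-1}_t=d^i_t+s^i_t+a^i_t\qquad\forall (i,t)\in V\tag{2}$$

$$x^i_t\le D\,y^i_t\qquad\forall (i,t)\in V\tag{3}$$

$$s^i_0=s^i_n=a^0_t=a^m_t=0\qquad\forall (i,t)\in V\tag{4}$$

$$x,s,a\ge 0,\qquad y\in\{0,1\}^V.\tag{5}$$

Constraints (2) are the balance equations of a grid with node set $V$, holding arcs $(i,t)\to(i,t+1)$ and conversion arcs $(i,t)\to(i+1,t)$. We also index data and variables by nodes.

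Let $\ell_{uv}$ be the length of a shortest path from $u$ to $v$, which is infinite if there is none. Put $\gamma_{uv}=p_u+\ell_{uv}$ and $V^+=\{v\in V:d_v>0\}$. The best plan with setup set $Y\subseteq V$ costs $q(Y)+G(Y)$, where

$$q(Y)=\sum_{u\in Y}q_u,\qquad G(Y)=\sum_{v\in V^+}d_v\min_{u\in Y}\gamma_{uv}.$$

For $i<m$ and $t<n$, the extra cost of postponing a conversion by one period is

$$\kappa^i_t=(h^i_t+c^i_{t+1})-(c^i_t+h^{i+1}_t).$$

We call the costs *monotone* if all $\kappa^i_t\le 0$ or all $\kappa^i_t\ge 0$. Throughout, $\rho=2$ for monotone costs and $\rho=3$ otherwise.

Monotonicity places no restriction on production costs, setup costs or demands. It holds when conversion costs are constant over time and better items are at least as expensive to hold. It also holds in the polyhedral study of [21], where all $\kappa^i_t$ vanish. In [21] converted units cannot be stocked, which makes no difference when all $\kappa^i_t\le0$.

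**Theorem 1.** *mULS is NP-hard, even if $h=c=0$.*

**Proof.** See Appendix A. □

**Theorem 2.** *There is a deterministic algorithm, polynomial in $m$, $n$ and the size of the data, that finds a feasible plan of cost at most*

$$\min_{Y\subseteq V}\ \{\rho\,q(Y)+G(Y)\}.$$

For the polyhedral statement, let $X$ be the set of triples $(x,y,g)$ such that some solution $(x,y,s,a)$ of (2)–(5) has total holding and conversion cost at most $g$. Let $P=\operatorname{conv}(X)$. For $m=2$, the projection of $P$ onto $(x,y)$ is the polytope studied in [21].

**Theorem 3.** *Given $d$, $h$ and $c$, one can construct in polynomial time an extended formulation, with a number of variables and constraints polynomial in $m$ and $n$, of a polyhedron $Q$ such that*

*i. $P\subseteq Q$;*

*ii. if $(x,y,g)\in Q$, then $(x,\min\{1,\rho y\},g)\in P$, where the minimum is taken componentwise.*

*Consequently, for all nonnegative $p$ and $q$, the minimum of $px+qy+g$ over $Q$ is at least $1/\rho$ times the optimal value of mULS.*

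Theorems 2 and 3 are proved in Section 4.

## 3. Decomposition of production plans

### 3.1. Owners, shadows and lots

For each $u\in V$, fix a shortest path tree $T_u$ rooted at $u$. These trees depend only on $h$ and $c$.

Suppose that all $\kappa^i_t\le0$. Then exchanging a conversion arc with a following holding arc never lengthens a path. In this case we take $T_u$ to consist of the paths that first hold and then convert. If instead all $\kappa^i_t\ge0$, we first interchange items and periods. This gives an equivalent network problem and changes the sign of every $\kappa^i_t$.

Fix $Y$ with $G(Y)<\infty$. For each node $v$ reachable from $Y$, its *owner* $\sigma(v)$ is the node $u\in Y$ that minimizes $\gamma_{uv}$. Ties are broken by a fixed order on $V$.

**Lemma 1.** *All nodes on the path of $T_{\sigma(v)}$ from $\sigma(v)$ to $v$ have owner $\sigma(v)$.*

**Proof.** Let $u=\sigma(v)$, let $v'$ be on the path, and let $u'=\sigma(v')$. Then

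$$\gamma_{uv}\le\gamma_{u'v}\le\gamma_{u'v'}+\ell_{v'v}\le\gamma_{uv'}+\ell_{v'v}=\gamma_{uv}.$$

Hence $u$ and $u'$ are both minimizers at $v$ and at $v'$. The tie-breaking rule gives $u=u'$. □

For $v$ reachable from $u$, consider the path of $T_u$ from $u$ to $v$. Let $B(u,v)$ be the set of nodes $(j,t)$ such that this path visits period $t$ and its first node $(i,t)$ in that period has $i\le j$.

Order $V$ by period, and by item within a period. A *shadow* is the intersection of an initial segment of this order with $V^+$ or with some $B(u,v)\cap V^+$. There are at most $(N+1)^3$ shadows, and they do not depend on $Y$, $p$ or $q$. Let $\mathcal A$ be the family of nonempty sets that are symmetric differences of at most 88 shadows.

A *hierarchy* is a binary tree of nonempty sets whose root is $V^+$, whose leaves are singletons, and in which each inner set is the disjoint union of its two children. A set $A$ *splits* a set $L$ if it contains some but not all elements of $L$.

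**Theorem 4.** *For every $Y$ with $G(Y)<\infty$, the nodes of $V^+$ owned by each $u\in Y$ can be partitioned into at most $\rho$ sets, called lots, so that the following holds. There is a hierarchy in which every set belongs to $\mathcal A$ and splits at most 66 lots.*

The rest of this section proves Theorem 4.

### 3.2. A drawing of the plan

The *entry* of an owned node $v=(j,t)$ is the first node of period $t$ on the path of $T_{\sigma(v)}$ to $v$. By Lemma 1, the nodes with a given entry have the same owner and are consecutive items of one period. We call such a set a *run*.

Draw the run with entry $(i,t)$ as the horizontal segment $[t-\frac14,t+\frac14]\times\{-i\}$. If the entry is not the owner itself, then $(i,t-1)$ belongs to a run with the same owner, called the parent run. Join the right end of the parent's segment to the left end of this segment. Passing to the parent weakly preserves the vertical order of runs, so these joins do not cross. We obtain one plane tree for each owner.

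Represent $v=(j,t)\in V^+$ by the *demand point* $(t+\frac{j}{8m},\,-j-\frac12)$. Its *foot* is the point with the same abscissa on the segment of its run.

Finally, perturb the vertices slightly, and replace each vertex having more than two children by a very small binary tree. The drawing then has the following properties.

- **(D1)** The trees are pairwise disjoint. Their edges, directed away from the root, go strictly from left to right. A root has one child and any other vertex has at most two. The vertices and demand points have pairwise distinct abscissas.
- **(D2)** The vertical segment from a demand point to its foot meets the trees only at the foot, which lies on the tree of its owner.
- **(D3)** The demand points to the left of a vertical line form a shadow. So do the demand points directly below the path from the root of a tree to any point of that tree.
- **(D4)** If $\rho=2$, every tree is a path.

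Property (D4) holds because, with the trees $T_u$ chosen for monotone costs, every entry has the same item as its owner. Each owner therefore has at most one run per period.

### 3.3. The cutting procedure

Enclose the drawing in the interior of an axis-parallel rectangle $R$. We maintain a connected plane graph of *walls*, initially the boundary of $R$. Its bounded faces are the *regions*, and they are simply connected. The boundary of a region is a closed walk, which may traverse a wall once on each side. A *position* is a point of such a walk, so the two sides of a wall give different positions.

Call the abscissas of tree vertices and demand points *special*. We maintain a finite set of vertical lines. No line has a special abscissa, and there is a line between any two special abscissas.

A *gate* of a region $\Omega$ is a connected component of the intersection of $\Omega$ with one of these lines. It separates $\Omega$ into two parts. We call them the left and right sides, according to how they approach the gate.

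As long as some region $\Omega$ has a gate, we choose a gate $e$ of $\Omega$, by a rule given in Section 3.4, and proceed as follows.

1. Consider each tree that meets $e$. It is not yet a wall, and it lies inside $\Omega$. By (D1), a path starting at its root meets $e$ at most once. Hence $e$ cuts the tree into one *near piece*, which contains the root and lies on the left side, and one *far piece* on the right side for each crossing point.
2. If a near piece reaches $e$ at several points, slightly shorten all but one of the edges that reach $e$. Do this so that no foot is removed and the new leaves have new, distinct abscissas, none of them on a line. Add lines to separate the new special abscissas.
3. Add $e$ and all these pieces to the walls.

Every added piece is a tree attached to $e$ at exactly one point. So the walls stay connected, and $\Omega$ is replaced by exactly two regions. The boundary of each consists of a portion of the old boundary and a walk that follows $e$, going around every piece attached on that side. We call the latter walk a *front*. The four sides of $R$ also count as fronts.

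A tree that has become a wall is never cut again, so only finitely many steps cut a tree. Every other step lowers the total number of gates. The procedure therefore stops. At the end every tree is a wall, since each tree crosses a line. Each final region lies between two consecutive lines, or between a line and a side of $R$, so it contains at most one demand point.

Now take the set of demand points of every region that ever occurs, and discard empty sets and repetitions. This gives a hierarchy.

By (D2), no wall ever separates a demand point from its foot. Once its tree is a wall, we regard the foot as the position on the side that faces the demand point.

### 3.4. Accounts and marks

The *trace* of a tree on a front is the set of positions of that front spent going around pieces of the tree. We treat it as a union of open intervals, one for each piece. The trace is *simple* if it is one interval and *compound* otherwise. The *hull* of a subset of a front is the smallest interval of the front that contains it.

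**Lemma 2.** *Two traces $C$ and $C'$ on a front do not alternate. That is, there are no four positions, in order along the front, that belong to $C,C',C,C'$.*

**Proof.** Traces of near pieces are disjoint intervals. For far pieces, an alternation gives four points of $e$ at which the two trees cross $e$ alternately. Before shortening, the two near pieces would then contain disjoint paths joining alternating boundary points of the left side of $e$. This is impossible, as that side is simply connected. □

We place *marks* at some positions. They cut the fronts into open intervals called *arcs*. Initially, the four corners of $R$ are marked. The ends of every new front are marked, so the boundary of every region is a union of arcs and marks.

We also maintain *accounts*. Each trace starts as one account. A compound trace may later be *divided*, at most once, into two accounts. An account is *broken* if it meets more than one arc.

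When a gate is chosen, we process its two ends one after the other. Let $\alpha$ be an end and let $J$ be the arc containing it.

- **(M1)** If an already divided trace $C$ has $\alpha$ in the hull of $C\cap J$, mark both endpoints of that hull.
- **(M2)** Mark $\alpha$. Divide each undivided compound trace whose hull contains $\alpha$ into its part before $\alpha$ and its part after $\alpha$.

Every mark is a *corner*, that is, a position where a vertical wall meets a nonvertical one. The angle of a region at a corner lies on one side of the vertical line through it. Hence a gate never ends at an existing mark, and $J$ is well defined.

**Lemma 3.** *At most one trace qualifies in (M1). Moreover, at all times,*

*i. no mark lies in the hull of an undivided compound trace;*

*ii. every arc meets at most three broken accounts.*

**Proof.** Consider the processing of $\alpha\in J$. A trace $C$ that is already divided has a mark in its hull, so it has a position outside $J$. Lemma 2 then gives

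$$\text{no position of } C \text{ lies in the hull of } C'\cap J,\ \text{ for any other trace } C'.\tag{6}$$

It follows that the hulls of the sets $C\cap J$, over the divided traces $C$, are pairwise disjoint. So at most one trace qualifies in (M1).

Suppose that $C$ qualifies. Its positions accumulate at both endpoints of the hull of $C\cap J$, and hulls are open. By (6), the marks placed in (M1) therefore lie outside the hull of $C'\cap J$ for every other trace $C'$. By induction, an undivided compound trace whose hull meets $J$ is contained in $J$. Thus (M1) preserves (i), and (M2) preserves it by construction.

For (ii), a broken simple trace that meets an arc contains an endpoint of that arc. There are at most two such traces. Undivided compound traces are unbroken by (i). It remains to show, by induction, that each arc meets at most one broken account of a divided trace.

The accounts just created by (M2) are unbroken, since $\alpha$ is the only mark in the hull of their trace. Now consider a previously divided trace. Its point of division is a mark, so $J$ meets at most one of its accounts. If the trace does not qualify in (M1), no new mark lies in the hull of its intersection with $J$. Its account then stays broken or unbroken as before.

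So the only account that can become broken belongs to the qualifying trace $C$. If it was unbroken, it was contained in $J$. It now meets only the two arcs that make up the hull of $C\cap J$, and these arcs meet no other previously divided trace. This completes the induction. □

The next lemma gives the rule for choosing gates.

**Lemma 4.** *If a region has a gate and at most 22 marks, then it has a gate with at most 16 marks on each side.*

**Proof.** Remove all gates from the region and call the components *cells*. Since each gate separates the region, the cells are the nodes of a tree whose edges are the gates.

A cell lies in a vertical strip containing at most one special abscissa. By (D1), it has at most three vertical sides, the number three occurring next to a root or a leaf. Each vertical side is a gate or part of a wall. Each mark of the region belongs to exactly one cell, as an end of one of its vertical sides. Hence a cell has at most three gates and at most six marks.

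Suppose that every gate has a side with at least 17 marks, and orient it toward that side. Its other side has at most five marks. Some cell has all its gates oriented toward it. For any one of these gates, the side containing the cell has at most $6+5+5=16$ marks, a contradiction. □

We always choose a gate as in Lemma 4. A new region then has at most 16 old marks, the two ends of the gate, and at most four marks from (M1). By induction, every region has at most 22 marks, and hence at most 22 arcs.

### 3.5. Proof of Theorem 4

Define a lot to be the set of demand points whose feet lie in one final account. Each tree has a simple trace for its near piece and one trace for its far pieces, and the latter is divided at most once. So each owner has at most three lots. If $\rho=2$, both traces are simple by (D4), and there are at most two lots.

Consider a region $\Omega$ at the moment of its creation, and a lot split by the demand points of $\Omega$. A tree that is not yet a wall lies in one region together with all its demand points. So the tree of this lot is a wall. The feet of the lot lie in one current account, which meets an arc of $\Omega$ and an arc of another region. This account is broken.

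By Lemma 3(i), broken accounts are never divided later. Distinct split lots therefore give distinct broken accounts. By Lemma 3(ii), at most $3\cdot22=66$ lots are split.

It remains to describe the demand points of $\Omega$. A demand point lies in $\Omega$ if and only if the upward vertical ray from it crosses the boundary walk an odd number of times. For an arc $J$, let $O(J)$ be the set of demand points whose rays cross $J$ an odd number of times. The demand points of $\Omega$ form the symmetric difference of the sets $O(J)$ over the arcs of $\Omega$.

If $J$ lies on the top side of $R$, then $O(J)$ is the symmetric difference of two shadows by (D3). If $J$ lies on another side of $R$, then $O(J)$ is empty.

Any other arc consists of vertical segments, complete walks around pieces, and at most two partial walks around pieces. The rays miss the vertical segments. A complete walk traverses every edge of its piece twice, so it contributes nothing. A partial walk joins two points of one tree. Modulo 2, it covers that tree in the same way as the two paths from the root to these points. By (D3), it contributes the symmetric difference of two shadows.

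Thus each $O(J)$ is a symmetric difference of at most four shadows, and $4\cdot22=88$ shadows suffice for $\Omega$. □

## 4. The algorithm and the extended formulation

### 4.1. The dynamic program

A *state* is a pair $(A,S)$ with $A\in\mathcal A$, $S\subseteq V$ and $|S|\le66$. Here $A$ is a set of demands to be met, and $S$ is a set of setups already paid for. There are two kinds of *actions* at $(A,S)$.

- If $A=\{v\}$, we may *serve* $v$ from any $u$ with $\ell_{uv}<\infty$, at cost $d_v\gamma_{uv}$. If $u\notin S$, this action also *opens* $u$, at the additional cost $q_u$.
- If $A$ is the disjoint union of $A_1,A_2\in\mathcal A$, we may *open* a set $S'$ of at most 66 nodes, at cost $q(S')$. We then pass to any two successor states $(A_1,S_1)$ and $(A_2,S_2)$ with $S_1,S_2\subseteq S\cup S'$.

A *derivation* chooses an action at $(V^+,\emptyset)$ and, recursively, at every successor. It serves each node of $V^+$ exactly once, from a node that it has opened. It therefore defines a feasible plan whose cost is at most the total cost of its actions.

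**Lemma 5.** *For every $Y$ with $G(Y)<\infty$, there is a derivation that serves each $v\in V^+$ from $\sigma(v)$, opens only nodes of $Y$, and opens each of them at most $\rho$ times.*

**Proof.** Take the lots and the hierarchy of Theorem 4. For a set $A$ of the hierarchy, let $S(A)$ be the set of owners of the lots split by $A$. Then $(A,S(A))$ is a state, and $S(V^+)=\emptyset$.

Let $A$ have children $A_1$ and $A_2$. Let $S'$ be the set of owners of the lots that are contained in $A$ and meet both children. These lots are split by $A_1$, so $|S'|\le66$. A lot split by a child is either one of these or is split by $A$. Hence $S(A_1)$ and $S(A_2)$ are contained in $S(A)\cup S'$, and we have a valid action.

At a leaf $\{v\}$, serve $v$ from $\sigma(v)$. This opens $\sigma(v)$ only if the lot of $v$ is $\{v\}$.

Each lot thus causes at most one opening, namely at the smallest set of the hierarchy that contains it. □

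**Proof of Theorem 2.** There are at most $(N+1)^{3\cdot88+66}$ states. The states and actions can be listed in polynomial time. Processing the states by increasing $|A|$ finds a cheapest derivation. By Lemma 5, its cost is at most $\rho\,q(Y)+G(Y)$ for every $Y$. □

### 4.2. The linear relaxation

We turn the dynamic program into a linear program in the manner of Martin, Rardin and Campbell [15].

**Proof of Theorem 3.** Introduce a variable $\lambda_b\ge0$ for each action $b$. For each state $\tau$, impose

$$\sum_{b\text{ at }\tau}\lambda_b-\sum_{b\text{ with successor }\tau}\lambda_b=\begin{cases}1&\text{if }\tau=(V^+,\emptyset),\\0&\text{otherwise.}\end{cases}\tag{7}$$

For $v\in V^+$ and $u$ with $\ell_{uv}<\infty$, let $w_{uv}$ be the sum of $\lambda_b$ over the actions that serve $v$ from $u$. Let $Q$ be the projection onto $(x,y,g)$ of the solutions of (7) and

$$x_u=\sum_{v}d_vw_{uv}\quad\forall u\in V,\qquad g\ge\sum_{u,v}d_v\ell_{uv}w_{uv},\tag{8}$$

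$$\sum_{b\text{ opening }u}\lambda_b\le\rho\,y_u,\qquad 0\le y_u\le1\qquad\forall u\in V.\tag{9}$$

This system has polynomial size and does not involve $p$ or $q$.

i. Fix a binary $y$ that admits a feasible plan, and let $Y$ be its support. The set $X_y=\{(x,g):(x,y,g)\in X\}$ is the sum of a polytope and the ray in direction $g$. Each of its vertices is therefore the unique minimizer of $px+g$ for some real vector $p$. Since $\sum_u x_u=D$, we may add a constant to all entries and assume $p\ge0$.

For this $p$, serving each demand from its owner along a shortest path is optimal, so it yields the given vertex. By Lemma 5, the incidence vector of some derivation satisfies (7)–(9) together with this vertex and $y$. As $Q$ is convex and closed under increasing $g$, we obtain $X\subseteq Q$ and hence $P\subseteq Q$.

ii. Let $(x,y,g,\lambda)$ satisfy (7)–(9). Build a random derivation by choosing, at each state reached, an action with probability proportional to $\lambda_b$. By (7) and induction on decreasing $|A|$, the expected number of uses of action $b$ is $\lambda_b$.

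Associate with each derivation the plan that sets up exactly the opened nodes and ships along shortest paths. The average of these plans is a point $(x,y',g')\in P$ with $g'\le g$ by (8), and with $y'\le\min\{1,\rho y\}$ by (9). The set $P$ is closed under increasing $g$ and under increasing $y$ within the unit cube. This proves (ii).

The last statement of the theorem follows by applying (ii) to a minimizer over $Q$. □

### 4.3. Backlogging and batch production

**Corollary 1.** *Suppose that backlogging is allowed, through arcs $(i,t+1)\to(i,t)$ with nonnegative unit costs. Then Theorem 2 holds with $\rho=3$.*

**Proof.** Interchange items and periods. Paths then move forward in time, and in either direction within a period. Lemma 1 still holds. A run is still a set of consecutive items, although its entry need not be the first of them. The drawing of Section 3.2 satisfies (D1)–(D3), with each foot either above or below its demand point. For $\rho=3$, the remaining arguments use only these properties. □

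The next corollary uses a standard reduction from facility location with soft capacities [14].

**Corollary 2.** *Suppose that producing $x_u$ units at node $u$ costs $q_u\lceil x_u/C_u\rceil+p_ux_u$, for given batch sizes $C_u>0$. Then a plan within a factor $\rho+1$ of the optimum can be found in polynomial time.*

**Proof.** Apply Theorem 2 with unit production costs $p_u+q_u/C_u$. Since $\lceil x_u/C_u\rceil\le1+x_u/C_u$, the true cost of the resulting plan is at most its modified cost.

Let an optimal plan produce at the nodes of $Y$, with batch costs $F$ and other costs $F'$. Then $q(Y)\le F$ and $\sum_uq_ux_u/C_u\le F$. The plan found therefore costs at most $(\rho+1)F+F'$. □

## 5. Concluding remarks

Lot-sizing with stepwise one-way substitution is NP-hard when the number of items is unrestricted. We have shown that it nevertheless has a polynomial algorithm and a compact linear relaxation that lose a factor of at most 3 on the setup costs and nothing on the other costs. For monotone costs the factor is 2. Neither factor depends on the number of items, the number of periods or the spread of the data.

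We do not claim that these factors are best possible, and we have not obtained an approximation scheme. We made no attempt to reduce the constants in Theorem 4, and the formulation is far too large for computation. It would be useful to find small subfamilies of $\mathcal A$ that keep most of its strength, and to identify the inequalities that (7)–(9) imply in the space of production and setup variables. Our proof also does not cover setup costs on conversions, because cutting a tree would then duplicate the fixed costs of its upstream arcs.

## Appendix A. Proof of Theorem 1

We reduce from vertex cover in planar graphs, which is NP-hard [9]. Let $H$ be a planar graph with $k$ vertices and edge set $E$. By a theorem of Schnyder [19], one can find in polynomial time three bijections $r_1,r_2,r_3$ from the vertices to $\{1,\dots,k\}$ with the following property. For every edge $uv$ and every other vertex $w$, there is an index $i$ with $r_i(w)>\max\{r_i(u),r_i(v)\}$.

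Let $m=n=k$, $h=c=0$ and $M=k^2+2$. For each vertex $w$, give the node $(r_1(w),r_2(w))$ setup cost 1 and unit production cost $M^{2r_3(w)}$. Give all other nodes setup cost $k+1$ and unit production cost 0. For each edge $uv$, put $R_i=\max\{r_i(u),r_i(v)\}$ and add $M^{-2R_3-1}$ to the demand at node $(R_1,R_2)$. All numbers have polynomial encoding length.

Either end of an edge can supply the demand of that edge at cost at most $1/M$. So a vertex cover $K$ gives a plan of cost at most $|K|+|E|/M<|K|+1\le k+1$.

Conversely, a plan of cost less than $k+1$ sets up only nodes that correspond to vertices. Suppose that it sets up neither end of an edge $uv$. Any vertex $w$ that it uses to supply $(R_1,R_2)$ has $r_1(w)\le R_1$ and $r_2(w)\le R_2$, and therefore $r_3(w)>R_3$. The demand of this edge then costs at least $M>k+1$, a contradiction. So the setups form a vertex cover, and the plan costs at least the size of this cover.

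Hence the optimal value, rounded down, is the minimum size of a vertex cover of $H$. □
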